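# When Can a Trend Be Told from Noise? The Detection Boundary for Multiscale Inference without Dependence Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local increases of the trend $m$ in the model $Y_t=m(t/T)+\varepsilon_t$ when a test must keep its level under every autocorrelation structure of the errors. Suppose that $m$ rises on some window of width $2h$, is constant on some window of width $\ell$, and is arbitrary elsewhere. For Gaussian errors with short memory, long memory or a unit root, we determine the smallest detectable slope up to constants. Under short memory there are three regimes, and the boundary of an oracle who knows the error law is attained, with its exact constant, if and only if $\ell/\sqrt h\to\infty$. We also construct a single multiscale test which reaches all these boundaries up to logarithmic factors. Its simultaneous confidence statements hold in finite samples for every trend, for all Gaussian errors with stationary increments, and for all linear processes whose innovations have a bounded density and four moments. No decay rate is imposed on the dependence.

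## 1 Introduction

A rising stretch in a temperature record may reflect a trend or a slow random fluctuation. To separate the two, Khismatullina and Vogt (2020) consider the model

$$Y_t=m(t/T)+\varepsilon_t,\qquad 1\le t\le T, \tag{1.1}$$

and test on many windows simultaneously whether $m$ is constant. Their method locates increases of $m$ with prescribed asymptotic confidence. It assumes weakly dependent errors and a consistent estimator of their long-run variance. Someone who attributes the rise to natural variability will dispute exactly these assumptions. We ask how much can be established without them.

In full generality, nothing can. A sinusoid with Gaussian coefficients is a stationary process, and its paths rise as steeply as we like. The multiscale problem has more structure, however, because some local null hypotheses are typically true while others are false. A stretch on which $m$ is constant exposes the errors, and stationarity carries this information to the rest of the sample. The difficulty is that the position of the stretch is unknown, so large errors have many opportunities to look small by chance.

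Our main result, Theorem 3.1, resolves this trade-off. Let $m$ be constant on some interval of length $\ell$, and let $m'\ge\beta$ on some interval of length $2h$. Suppose that the true errors are Gaussian with short memory and long-run variance $\sigma^2$, while the test must be valid for all autocorrelations. With $L=\log(1/h)$, the smallest detectable $\beta$ behaves as follows.

| Length of the flat stretch | Detection boundary |
|---|---|
| $\ell\gg h^{1/2}$ | $(1+o(1))\,\sigma\sqrt{3L/(Th^3)}$, as for a known error law |
| $h^{2/3}L^{-1/3}\lesssim\ell\lesssim h^{1/2}$ | of order $\sqrt{L/(Th^2\ell^2)}$ |
| $16h\le\ell\lesssim h^{2/3}L^{-1/3}$ | of order $1/\sqrt{T\ell^5}$ |

Theorems 4.1 and 4.2 give a multiscale test that adapts to $h$, $\ell$ and the memory of the errors at a logarithmic cost. It is also valid for heavy-tailed linear processes with arbitrary coefficients.

For independent data, multiscale methods go back to Chaudhuri and Marron (1999) and Dümbgen and Spokoiny (2001). The latter found exact detection constants, and our oracle bound follows their argument. Our scale-dependent Bonferroni calibration is in the spirit of Walther and Perry (2022). Procedures for dependent data include those of Dette, Eckle and Vetter (2020), Bastian and Dette (2025) and Köhne and Mies (2025). These are asymptotic and require weak dependence. So do the long-run variance estimators of Hall and Van Keilegom (2003) and Chan (2022).

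Much of what is known about unrestricted autocorrelation is negative. Estimation of the long-run variance is ill-posed (Pötscher, 2002), and standard robust tests for trend have size one over moderately large covariance models (Pötscher and Preinerstorfer, 2019). Pötscher and Preinerstorfer (2018) give conditions for size control in parametric regression. Yap (2026) characterizes the quadratic variance estimators that are conservative in expectation under heterogeneous means. Phase randomization (Theiler et al., 1992) tests the global hypothesis of a stationary Gaussian series and is exact for circular processes. None of these works determines the minimax cost of validity under all autocorrelations for local trend detection.

Two older ideas enter our construction. A quantity may admit useful one-sided confidence bounds when two-sided ones do not exist (Donoho, 1988). Also, a noise level can be read from the quietest segment of a record, as is done in speech processing (Martin, 2001).

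Section 2 describes the model, Section 3 gives the detection boundary, and Section 4 develops the multiscale test. All proofs are in the Supplement.

## 2 The model

We observe (1.1), where $m:[0,1]\to\mathbb R$ is unknown. All tests are functions of the increments $Y_t-Y_{t-1}$, so the level of the series plays no role. The errors are defined for $t\in\mathbb Z$. We seek validity under either of the following conditions.

**(C1)** The increments $\varepsilon_t-\varepsilon_{t-1}$ form a centred stationary Gaussian process.

**(C2)** $\varepsilon_t-\varepsilon_{t-1}=\sum_{i\in\mathbb Z}a_i\eta_{t-i}$ with $\sum a_i^2<\infty$. The $\eta_i$ are i.i.d. with mean $0$, variance $1$, a density bounded by $B$, and $\mathbb E|\eta_i|^q\le B$. Here $q\ge4$ and $B$ are given constants.

The spectral measure in (C1) and the coefficients in (C2) are unrestricted and may depend on $T$. In particular, (C1) covers every stationary Gaussian process.

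Power has to be evaluated at a specific error law. For this purpose only, we use a third condition.

**(C3)** There are $d\in[0,1]$ and a function $f$ with $0<c\le |x|^{2d}f(x)\le C$ on $[-\pi,\pi]\setminus\{0\}$ such that
$$\operatorname{Var}\Big(\sum_t u_t\varepsilon_t\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_t u_te^{itx}\Big|^2f(x)\,dx$$
for every finitely supported $u$ with $\sum u_t=0$.

We speak of *short memory* if $d=0$ and $f$ is continuous at zero. Then $\sigma^2=f(0)$ is the long-run variance. Stationary autoregressions are an example. The range $0<d<1/2$ corresponds to stationary long memory, and $d=1$ to a unit root.

## 3 The detection boundary

### 3.1 The test problem

The null hypothesis is that $m$ is constant. The alternative $\mathcal M(\beta)$ consists of all $m\in C^1[0,1]$ such that

- $m$ is constant on some interval of length $\ell$, and
- $m'\ge\beta$ on some interval of length $2h$.

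Neither location is known. Fix a level $\alpha$ and a target power $\gamma$ with $0<\alpha<\gamma<1$. Fix also an error law $P$ which satisfies (C1) and (C3).

A test is *honest* if its rejection probability for constant $m$ is at most $\alpha$ under every law satisfying (C1). Let $\beta^*$ be the infimum of those $\beta$ for which some honest test has power at least $\gamma$ under $P$ against all $m\in\mathcal M(\beta)$. Define the oracle boundary $\beta^{\rm or}$ in the same way, but require level $\alpha$ under $P$ only. Write

$$L=\log\frac1h,\qquad \beta_0=\frac{(Th)^d}{\sqrt{Th^3}},\qquad \rho=\frac h{\ell^2},\qquad \zeta=\frac1\ell\Big(\frac h\ell\Big)^{3/2-d}.$$

### 3.2 The main result

**Theorem 3.1.** *Let $h\to0$, $Th\to\infty$ and $16h\le\ell\le1/2$.*

*(a) The boundaries satisfy*
$$\beta^{\rm or}\asymp\beta_0\sqrt L,\qquad \beta^*\asymp\beta_0\big\{(1+\sqrt\rho)\sqrt L+\zeta\big\},$$
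*with constants depending only on $\alpha$, $\gamma$ and $P$.*

*(b) Under short memory, $\beta^{\rm or}\sim\sigma\sqrt{3L/(Th^3)}$, and*
$$\beta^*/\beta^{\rm or}\to1\quad\text{if and only if}\quad \ell/\sqrt h\to\infty .$$

For every $d\le1/2$, the oracle rate is therefore attainable exactly when $\ell\gtrsim\sqrt h$. Under a unit root, the condition becomes $\ell\gtrsim(h/L)^{1/3}$.

The two extra terms correspond to two ways in which noise imitates a flat stretch. A slow oscillation is nearly constant around a turning point, which gives $\zeta$. An oscillation of wavelength about $h$ fades whenever its random complex envelope passes close to zero, which gives $\sqrt{\rho L}$.

The upper bound shows that no spectral measure does better. If a Gaussian process has a fair chance of looking quiet somewhere, then only boundedly many frequency bands can carry substantial mass. A band away from $0$ and $\pi$ has two degrees of freedom, and both must be small at once. The bands at $0$ and $\pi$ have only one. These two cases produce the two extra terms.

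**Remark 3.1.** Some restriction like the flat stretch is necessary. Without it, $\beta^*=\infty$, as one sees by adding a Gaussian sinusoid of large amplitude to the errors.

**Remark 3.2.** If $P$ is stationary, the null laws in our lower bounds are stationary with nonsingular covariance matrices. Each agrees on $\{1,\dots,T\}$ with an autoregression of order $T-1$. The lower bounds thus apply to every test that is valid for Gaussian autoregressions of unrestricted order.

## 4 The multiscale test

The test in the proof of Theorem 3.1 is tailored to $h$, $\ell$ and $P$. We now construct one that needs none of them, locates the increases, and also covers (C2).

### 4.1 Construction of the statistics

**(C4)** The kernel $K$ is even, Lipschitz continuous, positive on $(-1,1)$ and zero elsewhere.

For an integer $k\ge4$, we use the interior local linear weights of Khismatullina and Vogt (2020). That is, $w_j$ is proportional to $jK(j/k)$, with $w_1>0$ and $\sum w_j^2=1$. For $k<t\le T-k$, put

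$$\psi_{t,k}=\sum_j w_jY_{t+j}.$$

By Riemann approximation, $\sum jw_j\sim\kappa k^{3/2}$, where $\kappa=\int x^2K/(\int x^2K^2)^{1/2}$. As $K$ approaches the uniform kernel, $\kappa$ tends to $\sqrt{2/3}$.

We replace the long-run variance estimator by an upper confidence bound for the standard deviation of $\psi_{t,k}$. Let $n\ge4$ be even, $g_t=(n-|t|)_+/n^2$ and $\omega_j=2\pi j/n$. For a sequence $y$ and a centre $s$, define

$$Q_s(y)=\sum_tg_ty_{s+t}^2,\qquad D_{s,j}(y)=\sum_tg_ty_{s+t}e^{-i\omega_jt}\quad(0\le j\le n/2).$$

Fix a tolerance $\tau\in(0,1/2)$ and a constant $\Lambda$. For $0<\delta\le1/e$, set

$$U_{s,n,\delta}(y)=(1+\tau)\sqrt{Q_s}+\Lambda\sqrt{\log(1/\delta)}\,\Big\{\frac{\max_j|D_{s,j}|}{\sqrt\delta}+\frac{|D_{s,0}|+|D_{s,n/2}|}{\delta}\Big\}.$$

This is a seminorm in $y$. Its second term protects against errors whose variance is concentrated at a few frequencies.

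**Proposition 4.1.** *Assume (C1) or (C2), and let $X_t=\sum_ju_j\varepsilon_{t+j}$ for a finite filter with $\sum u_j=0$. If $\Lambda\ge\Lambda_0(\tau,q,B)$, then for all $s,n,\delta$ and every deterministic sequence $\mu$,*
$$\mathbb P\big(U_{s,n,\delta}(X+\mu)<\operatorname{sd}(X_0)\big)\le\delta .$$

### 4.2 The test procedure

Let $k$ range over the integers of the form $\lfloor(1+\tau)^i\rfloor$ in $[4,T/16]$. For each $k$, let $t$ range over the multiples of $\lceil\tau k\rceil$ in $(k,T-k]$. Let $\mathcal S_n$ be the set of multiples $s$ of $n$ with $[s-3n,s+3n]\subset[1,T]$. Put

$$L_k=\log\frac Tk,\qquad p_k=\frac{k}{\Lambda TL_k^2},\qquad \delta_{k,n}=\frac{n}{\Lambda TL_k^3}.$$

Let $\widehat\sigma_k$ be the minimum of $U_{s,n,\delta_{k,n}}(\psi_{\cdot,k})$ over all powers of two $n\ge k$ and all $s\in\mathcal S_n$. Define $\widehat\sigma_k'$ in the same way from the sequence $k(\psi_{t+1,k}-\psi_{t-1,k})$. The critical value at scale $k$ is

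$$\widehat c_k=\sqrt{2\log(1/p_k)}\;\widehat\sigma_k+\Lambda L_k^2\,T^{1/q}k^{-1/2}(\widehat\sigma_k+\widehat\sigma_k').$$

Write $I_{t,k}=[(t-k)/T,(t+k)/T]$. Let $\Pi^+$ be the collection of intervals $I_{t,k}$ with $\psi_{t,k}>\widehat c_k$, and $\Pi^-$ the collection with $\psi_{t,k}<-\widehat c_k$. We reject constancy if either collection is nonempty.

### 4.3 Theoretical properties of the test

**Theorem 4.1.** *Let $\Lambda\ge\Lambda_1(\alpha,\tau,q,B)$. For every $T$, every function $m$ and every error law satisfying (C1) or (C2), the following holds with probability at least $1-\alpha$. Each $I\in\Pi^+$ contains points $u<u'$ with $m(u)<m(u')$, and each $I\in\Pi^-$ contains points $u<u'$ with $m(u)>m(u')$.*

Validity thus needs no flat stretch. For power, an approximately flat one is enough.

**Theorem 4.2.** *Let the errors satisfy (C3) and one of (C1), (C2). Assume $h\to0$, $Th/(T^{2/q}L^3)\to\infty$ and $\ell\ge16h$. Let $m=m_T$ satisfy $|m'|\le b$ on an interval of length $\ell$, and $m'\ge\beta$ on an interval $I$ of length $2h$. There is a constant $C_0$ such that, if*
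$$\beta\ge C_0\beta_0\sqrt L+L^5\big\{\beta_0(\sqrt\rho+\zeta)+b/\ell\big\},$$
*then $\Pi^+$ contains a subinterval of $I$ with probability tending to one. Under short memory, one may take $C_0=(1+\tau)^5\sqrt2\,\sigma/\kappa$.*

For $b=0$, this matches Theorem 3.1 up to a power of $L$. Under short memory and $\ell\ge L^5\sqrt h$, the second term is negligible, and the choice of $\tau$ and $K$ brings $C_0$ arbitrarily close to the oracle constant $\sigma\sqrt3$. Up to logarithms, the restriction on $h$ is the one that Khismatullina and Vogt (2020) impose under weak dependence.

**Remark 4.1.** We do not know how much of the logarithmic loss is necessary for adaptation. The value of $\Lambda_1$ given by the proof is conservative, and we make no claim about power in short series. Conditions (C1) and (C2) also exclude most of the nonlinear processes allowed by physical dependence conditions.

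---

# Supplement

The constants $c,C>0$ may change from line to line. They never depend on $T$, $h$, $\ell$, the trend, or the error law under which a level is being checked. Frequencies are taken modulo $2\pi$, and $|x|$ denotes the distance to zero.

## S.1 Auxiliary results

The Fourier transform of the taper $g$ is
$$G(x)=\Big(\frac{\sin(nx/2)}{n\sin(x/2)}\Big)^2.$$
It satisfies $G(x)\le\min\{1,\pi^2/(nx)^2\}$, and $G(x)\ge4/\pi^2$ for $|x|\le\pi/n$. Moreover, $\int G=2\pi/n$ and $\sum_{j\bmod n}G(x-\omega_j)=1$.

The weights $g_t$ sum to $1/n$ on each residue class modulo $n$. Parseval's identity and the Cauchy–Schwarz inequality therefore give

$$\sum_j|D_{s,j}(y)|^2\le Q_s(y). \tag{S.1}$$

Let $X$ be a real centred stationary sequence with spectral measure $F$ and variance $v$. We partition the circle into the symmetric bands
$$\mathcal B_j=\{x:\omega_j-\pi/n\le|x|<\omega_j+\pi/n\},\qquad 0\le j\le n/2.$$
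Put $F_j=F(\mathcal B_j)$ and $F^*=\max_jF_j$. We call $j$ *interior* if $0<j<n/2$. The centre $s$ is omitted when it does not matter.

**Lemma S.1.** *(a) For all $j$, $\operatorname{Var}(\operatorname{Re}D_j(X))\ge F_j/50$. For interior $j$, the same bound holds for $\operatorname{Im}D_j(X)$, and the two parts are uncorrelated.*

*(b) The covariance matrix $\Sigma$ of $(\sqrt{g_t}X_t)_t$ has trace $v$ and operator norm at most $14F^*$.*

**Proof.** (a) The transfer functions of the two parts have moduli $|G(x-\omega_j)\pm G(x+\omega_j)|/2$. If $|x-\omega_j|\le\pi/n$, then $G(x-\omega_j)\ge4/\pi^2$. If moreover $j$ is interior, then $|x+\omega_j|\ge3\pi/n$, so $G(x+\omega_j)\le1/9$. The bounds follow by symmetry and $(4/\pi^2-1/9)^2/4>1/50$. The two parts are uncorrelated because one has even weights and the other odd weights.

(b) For a unit vector $u$, let $p(x)=\sum u_t\sqrt{g_t}e^{itx}$. Then $\int|p|^2\le2\pi/n$ and $\|p'\|_2\le n\|p\|_2$. We use the standard large sieve argument. On each of the $n$ arcs $J$ of length $2\pi/n$ that make up the bands,
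$$\sup_J|p|^2\le\frac n{2\pi}\int_J|p|^2+2\int_J|pp'|.$$
Summing over the arcs gives $u^\top\Sigma u=\int|p|^2dF\le(1+4\pi)F^*$. ∎

**Lemma S.2.** *Let $X$ be Gaussian, or linear in innovations as in (C2). Compute $Q$ and $D_j$ from $X+\mu$, where $\mu$ is deterministic.*

*(a) $\mathbb P(|D_j|\le a)\le Ca/\sqrt{F_j}$ for all $j$, and $\mathbb P(|D_j|\le a)\le Ca^2/F_j$ for interior $j$.*

*(b) For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\sqrt v\le(1+\tau)\sqrt Q+C\sqrt{xF^*}.$$

**Proof.** In both cases $(\sqrt{g_t}X_t)_t=R\eta$ for a matrix $R$ with columns $R_i$. In the Gaussian case, $\eta$ is standard normal. We may assume that $R$ has finitely many columns, since the remaining innovations can be conditioned on and absorbed in $\mu$ before passing to the limit.

(a) Rudelson and Vershynin (2015, Theorem 1.1) prove the following. If a vector has independent coordinates with densities bounded by $B$, then its orthogonal projection on an $r$-dimensional subspace has density at most $(CB)^r$. Hence a linear image of $\eta$ in $\mathbb R^r$ with covariance matrix $\Gamma$ has density at most $C^r/\sqrt{\det\Gamma}$. Apply this with $r=1,2$ and Lemma S.1(a).

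(b) Given $\tau'>0$, the moment bound provides $M$ with $\mathbb P(|\eta_i|>M)\le\tau'$ and $\operatorname{Var}(\eta_i\mid|\eta_i|\le M)\ge1-\tau'$. Let $J=\{i:|\eta_i|>M\}$. We have $\sum\|R_i\|^2=v$ and $\sum\|R_i\|^4\le v\|R\|^2$. By Hoeffding's inequality, with probability at least $1-e^{-2x}$,
$$\sum_{i\in J}\|R_i\|^2\le\tau'v+\sqrt{xv}\,\|R\|\le2\tau'v+x\|R\|^2/\tau'.$$

Now condition on $J$ and $(\eta_i)_{i\in J}$. The other coordinates are independent and bounded by $M$, and the conditional mean $\overline Q$ of $Q$ is at least $(1-\tau')\sum_{i\notin J}\|R_i\|^2$.

The variable $\sqrt Q$ is a convex, $\|R\|$-Lipschitz function of these coordinates. By Talagrand's inequality (Boucheron et al., 2013, Theorem 7.12), it deviates from its median by more than $2M\|R\|z$ with probability at most $4e^{-z^2/4}$. Integrating this bound shows that the median is at least $\overline Q^{1/2}-CM\|R\|$. Hence
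$$\sqrt Q\ge\overline Q^{1/2}-CM\|R\|\sqrt x$$
with conditional probability at least $1-e^{-x}/2$. Choose $\tau'$ small in terms of $\tau$, and use $\|R\|^2\le14F^*$. ∎

The next lemma describes the statistics under (C3). Let $w_j'=k(w_{j-1}-w_{j+1})$ be the weights of $k(\psi_{t+1,k}-\psi_{t-1,k})$.

**Lemma S.3.** *Assume (C3) and one of (C1), (C2). Let $X_t=k^{-d}\sum u_j\varepsilon_{t+j}$ with $u=w$ or $u=w'$, and let $\nu=n/k\ge1$. Then $v\le C$, and*
$$\operatorname{Var}Q(X)\le\frac{Cv}\nu,\qquad \mathbb E|D_j(X)|^2\le\frac C\nu,\qquad \mathbb E\max_j|D_j(X)|^2\le\frac{C\log(e\nu)}\nu .$$
*For $j\in\{0,n/2\}$, we have $\mathbb E|D_j(X)|^2\le C\nu^{2d-3}$. Under short memory and for $u=w$, $v\to\sigma^2$ as $k\to\infty$.*

**Proof.** Both filters have $O(k)$ entries of size $O(k^{-1/2})$. Since $w$ is odd and $|\sin jx|\le|j\sin x|$, and since $|\widehat{w'}(x)|=2k|\sin x||\widehat w(x)|$, both satisfy
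$$|\widehat u(x)|\le C\sqrt k\min\{1,k|\sin x|\}.$$
The measure $F$ has density $f_X/(2\pi)$, where
$$f_X=k^{-2d}|\widehat u|^2f\le Ck\min\{1,k|\sin x|\}^{2-2d}.$$
Use this bound for $|x|\le1/k$, and $f_X\le C|\widehat u|^2$ otherwise. This gives $v\le C$. The two bounds on $\mathbb E|D_j|^2$ follow from $\mathbb E|D_j|^2=\int G(x-\omega_j)^2dF$ and $\int G^2|x|^{2-2d}dx\le Cn^{2d-3}$.

A Gaussian process with a spectral density is linear, so $X$ is linear in both cases. Thus $\operatorname{Var}Q\le C\operatorname{tr}\Sigma^2\le CvF^*\le Cv/\nu$.

For the maximum, write $D_j=\sum_ic_{ji}\eta_i$. Then $|c_{ji}|\le C\int G(x-\omega_j)\sqrt{f_X}\,dx\le C\sqrt k/n$. Put $V_j=\sum_i|c_{ji}|^2\eta_i^2$. By (S.1), $\sum_j\mathbb EV_j\le v$. Consequently
$$\sum_j\operatorname{Var}V_j\le C\sum_{j,i}|c_{ji}|^4\le Ck/n^2\le C/\nu^2,$$
and so $\mathbb E\max_jV_j\le C/\nu$. Symmetrization and the inequalities of Khintchine and Hölder give, for $r\ge2$,
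$$\mathbb E\max_j|D_j|^2\le Cr\,\mathbb E\Big(\sum_jV_j^{r/2}\Big)^{2/r}\le Cr\,(\mathbb E\max_jV_j)^{1-2/r}v^{2/r}.$$
Take $r=2\log(e\nu)$.

Finally, the probability measure $|\widehat w|^2dx/(2\pi)$ concentrates at zero, because $\sum(w_j-w_{j-1})^2\to0$. This proves the last claim. ∎

## S.2 Proofs of the results from Section 3

### The upper bounds in Theorem 3.1

Let $k=\lfloor(1-\tau)Th\rfloor$, and let $n$ be the power of two in $(T\ell/16,T\ell/8]$. Put $\nu=n/k\ge1$. Then

$$|\mathcal S_n|\le16/\ell,\qquad \frac1{\nu\ell}\asymp\rho,\qquad \nu^{d-3/2}\asymp\ell\zeta,\qquad \ell\zeta^2\le\rho. \tag{S.2}$$

We compute all statistics from $k^{-d}\psi_{t,k}=\mu_t+X_t$, where $\mu$ comes from the trend and $X$ from the errors. Let $v_0$ be the variance of $X_t$ under $P$. Fix some $s_0\in\mathcal S_n$, and write $\sum'$ for summation over interior $j$.

For a constant $A$, call a centre $s\in\mathcal S_n$ *quiet* if the following four conditions hold:

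- **(Q1)** $\sqrt{Q_s}\le\sqrt{v_0}+A/\sqrt\nu$.
- **(Q2)** $\max_j|D_{s,j}|^2\le A\log(e\nu)/\nu$.
- **(Q3)** $|D_{s',j}|\le A\ell\zeta$ for $j\in\{0,n/2\}$ and $s'\in\{s,s+n/2\}$.
- **(Q4)** $\sum'|D_{s_0,j}|^2|D_{s,j}|^2\le(A/\nu)\big(1+\sum'|D_{s_0,j}|^2\big)$.

Condition (Q4) demands extra quietness at the frequencies that dominate the window at $s_0$. It is what avoids a logarithmic loss from (Q2).

Let $\mathcal T$ be the set of multiples of $\lfloor\tau Th\rfloor$ in $(k,T-k]$. Its size is $N\le C/h$. The test rejects if some centre is quiet and $\max_{t\in\mathcal T}k^{-d}\psi_{t,k}>z_T$. We choose $A$ first and then $z_T$.

**Choice of $A$.** Let the error law be $P$ and let $m\in\mathcal M(\beta)$. For some $s\in\mathcal S_n$, the window $[s-3n,s+3n]/T$ lies in the flat stretch. By Lemma S.3 and Markov's inequality, (Q1)–(Q3) hold at $s$ with probability tending to one as $A\to\infty$.

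For (Q4), write $D_{s_0,j}=b_j+\xi_j$ with $b_j=D_{s_0,j}(\mu)$. Gaussian fourth moments, Lemma S.3 and (S.1) give
$$\mathbb E\sum\nolimits'|D_{s_0,j}|^2|D_{s,j}|^2\le\frac C\nu\Big(1+\sum\nolimits'|b_j|^2\Big).$$
Also $\sum'|b_j|^2\le2\sum'|D_{s_0,j}|^2+2\sum'|\xi_j|^2$, and $\mathbb E\sum'|\xi_j|^2\le C$. Markov's inequality now handles (Q4). We can therefore fix $A$ such that a quiet centre exists with probability at least $(1+\gamma)/2$, uniformly in $m$ and $T$.

**Choice of $z_T$.** Let $m$ be constant and let the errors satisfy (C1). Then $X$ is stationary Gaussian with an unknown spectral measure $F$. If a quiet centre exists with probability at most $\alpha$, the level is kept for any $z_T$. Assume from now on that this probability exceeds $\alpha$. By stationarity and the union bound,

$$\text{each of (Q1), (Q2), (Q3) holds at a given centre with probability at least }\alpha\ell/16. \tag{S.3}$$

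We deduce deterministic bounds on $F$. Any splitting of $F$ into symmetric measures corresponds to a splitting of $X$ into independent stationary Gaussian processes.

*Step 1: the bands at $0$ and $\pi$.* Put $H=\int_{\mathcal B_0}(nx)^2dF$. The sum and the difference of $D_{s,0}$ and $D_{s+n/2,0}$ are independent. Their variances are
$$4\int G^2\cos^2(nx/4)\,dF\ge cF_0\qquad\text{and}\qquad4\int G^2\sin^2(nx/4)\,dF\ge cH.$$
Hence (Q3) has probability at most $C\ell\zeta/\sqrt{F_0}$, and also at most $C(\ell\zeta)^2/\sqrt{F_0H}$. By (S.3), (S.2) and $H\le\pi^2F_0$,

$$F_0\le C\zeta^2,\qquad\sqrt{F_0H}\le C\ell\zeta^2,\qquad H\le C\rho. \tag{S.4}$$

Let $X^0$ be the part of $X$ with spectrum in $\mathcal B_0$. Its increments have variance at most $H/n^2$. Summing the increments of $(X_t^0)^2$ gives

$$\mathbb E\max_{1\le t\le T}(X_t^0)^2\le F_0+\frac{2T}n\sqrt{F_0H}\le C\zeta^2. \tag{S.5}$$

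Applying the same argument to $(-1)^tX_t$ proves the corresponding bounds for the part $X^\pi$ with spectrum in $\mathcal B_{n/2}$.

*Step 2: few bands are heavy.* Put $\vartheta=C_1\ell^{-1/2}\log(e\nu)/\nu$, and call a band heavy if $F_j>\vartheta$. We show that there are at most $4200$ heavy bands if $C_1$ is large.

Suppose that $J$ indexes $4201$ heavy bands. Split off from $X$ an independent component $X'$ with spectral measure $\sum_{j\in J}(\vartheta/F_j)F|_{\mathcal B_j}$. By Lemma S.1 and (S.1), the covariance matrix of $(\operatorname{Re}D_j(X'))_{j\in J}$ has trace at least $4201\vartheta/50$ and norm at most $14\vartheta$. So at least four of its eigenvalues are $\ge\vartheta/100$.

Condition on $X-X'$ and project on the corresponding four eigenvectors. This shows that (Q2) has probability at most
$$C\Big(\frac{\log(e\nu)}{\nu\vartheta}\Big)^2=\frac{C\ell}{C_1^2}.$$
For large $C_1$, this contradicts (S.3).

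*Step 3: the light bands.* Let $v'$ be the total mass of the bands that are not heavy. Apply Lemma S.2(b) to that part of $X$, conditionally on the rest, with $x=\log(32/(\alpha\ell))$. By (S.3), the event in the lemma intersects (Q1). Hence
$$\sqrt{v'}\le(1+\tau)\sqrt{v_0}+C/\sqrt\nu+C\sqrt{x\vartheta}.$$
Here $1/\nu\le C\rho$ and $x\vartheta\le C\rho\sqrt\ell\,L^2$. The last expression is at most $C\rho$ if $\ell\le L^{-4}$, and at most $ChL^{10}$ otherwise. Therefore

$$v'\le(1+\tau)^2v_0+C(\rho+\sqrt\rho)+o(1), \tag{S.6}$$

where the $o(1)$ term does not depend on $F$.

*Step 4: the heavy interior bands.* Let $F^\circ=F_{j^\circ}$ be the largest interior mass, which we may assume to be positive. On $\mathcal B_0$,
$$\sum\nolimits'G(x-\omega_j)^2\le1-G(x)\le(nx)^2,$$
and the analogous bound holds on $\mathcal B_{n/2}$. Steps 1–3 thus give
$$\mathbb E\sum\nolimits'|D_{s_0,j}|^2\le v'+4200F^\circ+C\rho\le C(1+\rho+F^\circ).$$
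By Markov's inequality and Lemma S.2(a), with probability at least $1-\alpha/2$,
$$\sum\nolimits'|D_{s_0,j}|^2\le C(1+\rho+F^\circ)\qquad\text{and}\qquad|D_{s_0,j^\circ}|^2\ge cF^\circ.$$
On this event, (Q4) forces $|D_{s,j^\circ}|^2\le C(1+\rho+F^\circ)/(\nu F^\circ)$. This inequality therefore holds for some $s$ with probability at least $\alpha/2$. Lemma S.2(a) and the union bound yield
$$\frac\alpha2\le\frac{C(1+\rho+F^\circ)}{\ell\nu\,(F^\circ)^2}.$$
By (S.2), it follows that $F^\circ\le C(\rho+\sqrt\rho)$.

*Step 5: the threshold.* By Steps 2–4, the variance of $X-X^0-X^\pi$ is at most
$$V=(1+\tau)^2v_0+C(\rho+\sqrt\rho)+o(1),$$
a number that does not depend on $F$. Set
$$z_T=\sqrt{2V\log(2N/\alpha)}+C_2\zeta .$$
For large $C_2$, the Gaussian tail bound and (S.5) give $\mathbb P(\max_{\mathcal T}X_t>z_T)\le\alpha$. The test is therefore honest.

**Power.** For $m\in\mathcal M(\beta)$, some $t\in\mathcal T$ has $I_{t,k}$ inside the rising interval. Under $P$, uniformly in $m$,
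$$k^{-d}\psi_{t,k}\ge(\kappa+o(1))(1-\tau)^{3/2}\beta/\beta_0-O_p(1).$$
Since $z_T\le C\{(1+\sqrt\rho)\sqrt L+\zeta\}$, the upper bound on $\beta^*$ in (a) follows.

Suppose that memory is short and $\rho\to0$. Then $\zeta=\rho^{5/4}h^{1/4}\to0$, so $z_T\le(1+\tau+o(1))\sigma\sqrt{2L}$. Letting $\tau\downarrow0$ and $\kappa\uparrow\sqrt{2/3}$ after $T\to\infty$, we obtain
$$\beta^*\le(1+o(1))\sigma\sqrt{3L}\,\beta_0.$$

The oracle may omit the quietness requirement and use the threshold $\sqrt{2v_0\log(N/\alpha)}$. This proves both upper bounds on $\beta^{\rm or}$, for all $\ell$. ∎

### The lower bounds in Theorem 3.1

Write $\mathbb E_m\phi$ for the rejection probability of a test $\phi$ under the trend $m$ and the error law $P$. We identify a compactly supported function $y$ with the sequence $y(t/T)$.

**Lemma S.4.** *Suppose $1/f(x)\le a+a'|1-e^{ix}|^2$ with $a>0$ and $a'\ge0$. Put*
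$$\|y\|_*^2=a\sum y_t^2+a'\sum(y_t-y_{t-1})^2.$$
*The following statements hold uniformly in $m$ and $\phi$.*

*(a) $|\mathbb E_{m+y}\phi-\mathbb E_m\phi|\le\|y\|_*$.*

*(b) Let the sequences $y^1,\dots,y^N$ have supports at mutual distance at least $2$. If $\|y^i\|_*^2\le2(1-r)\log N$ for all $i$ and a fixed $r\in(0,1)$, then $N^{-1}\sum_i\mathbb E_{m+y^i}\phi\le\mathbb E_m\phi+o(1)$ as $N\to\infty$.*

**Proof.** Let $\xi$ be the stationary Gaussian process for which $f$ is replaced by $(a+a'|1-e^{ix}|^2)^{-1}$. The increments of $\varepsilon$ are distributed as those of $\xi$ plus an independent process. It thus suffices to treat the errors $\xi$.

For these, a shift by $y$ has likelihood ratio $\exp(\langle y,\xi\rangle_*-\|y\|_*^2/2)$. The variables $\langle y,\xi\rangle_*$ are centred Gaussian with covariances $\langle y,y'\rangle_*$. This proves (a).

In (b), the likelihood ratios $R_i$ are independent with mean one. The von Bahr–Esseen inequality gives
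$$\mathbb E\Big|\frac1N\sum_i(R_i-1)\Big|^{1+r}\le CN^{-r}\max_i e^{r(1+r)\|y^i\|_*^2/2}\le CN^{-r^3}.\qquad∎$$

Under (C3), we have $1/f(x)\le C(T\varrho)^{-2d}\{1+(T\varrho)^2|1-e^{ix}|^2\}$ for every $\varrho>0$. Suppose that $y$ is supported on an interval of length $\varrho'\ge1/T$, with $|y|\le M$ and $|y'|\le M/\varrho$. The corresponding norm then satisfies

$$\|y\|_*\le CM(T\varrho)^{-d}\sqrt{T\varrho'}. \tag{S.7}$$

Different applications of Lemma S.4 may use different norms.

*Step 1: ramps.* Let $\chi$ be smooth and supported in $[-2,2]$, with $\chi(x)=x$ on $[-1,1]$. We can make $\int\chi^2$ arbitrarily close to $2/3$. The ramp of slope $\beta$ at $u_0$ is $y(u)=\beta h\chi((u-u_0)/h)$.

By (S.7), $\|y\|_*\le C\beta/\beta_0$. Under short memory, we may instead take any $a>\sigma^{-2}$ and a sufficiently large constant $a'$. Then $\|y\|_*^2=(a\int\chi^2+o(1))(\beta/\beta_0)^2$.

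Put $\underline\beta=c\beta_0\sqrt L$ with small $c$. Under short memory, put instead $\underline\beta=(1-\tau)\sigma\sqrt{3L}\,\beta_0$ with any $\tau\in(0,1/2)$. For each fixed $\theta\in[0,1)$, Lemma S.4(b) gives the following.

> **(R)** Take at least $ch^{\theta-1}$ positions which are at least $5h$ apart. Adding a ramp of slope $\sqrt{1-\theta}\,\underline\beta$ at a uniformly chosen one of them raises any rejection probability by at most $o(1)$.

Apply (R) with $\theta=0$, $m=0$ and positions in $[2/3,5/6]$. The resulting trends belong to $\mathcal M(\underline\beta)$. Hence $\beta^*\ge\beta^{\rm or}\ge\underline\beta$ for large $T$. This completes the assertions about $\beta^{\rm or}$.

For the next two steps, let $\phi$ be honest with power at least $\gamma$ on $\mathcal M(\beta)$. If $Z$ is a centred stationary Gaussian process independent of $\varepsilon$, then the errors $Z(t/T)+\varepsilon_t$ satisfy (C1). Conditioning on $Z$ gives

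$$\mathbb E[\mathbb E_Z\phi]\le\alpha. \tag{S.8}$$

Put $\alpha_0=(\gamma-\alpha)/4$. By (S.8), it is impossible for large $T$ that

$$\mathbb E_Z\phi\ge\gamma-\alpha_0-o(1)\quad\text{with probability at least }1-\alpha_0-o(1). \tag{S.9}$$

Fix a smooth function $\chi_0$ which equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

*Step 2: a slow oscillation.* We may assume $\ell\le1/16$, since otherwise $\zeta$ is bounded. Let
$$Z(u)=\lambda(\xi_1\cos4\pi u+\xi_2\sin4\pi u)$$
with independent standard normal $\xi_1,\xi_2$. With probability at least $1-\alpha_0$, its amplitude lies in $[c\lambda,C\lambda]$. We work on this event.

Let $u_0\in[1/8,3/8)$ be a turning point of $Z$, and set
$$y(u)=\{Z(u)-Z(u_0)\}\chi_0((u-u_0)/\ell).$$
Then $|y|\le C\lambda\ell^2$ and $|y'|\le C\lambda\ell$. By (S.7), $\|y\|_*\le\alpha_0$ for
$$\lambda=c\,\ell^{-2}(T\ell)^{d-1/2}=c\beta_0\zeta .$$

The function $Z-y$ is constant on an interval of length $\ell$. Its derivative is at least $c\lambda$ within distance $h$ of one of the points $u_0+1/8$ and $u_0+3/8$. If $\beta\le c\lambda$, then $Z-y\in\mathcal M(\beta)$, and Lemma S.4(a) gives (S.9). Hence $\beta^*\ge c\beta_0\zeta$.

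*Step 3: a fading oscillation.* Assume $\rho\ge\rho_0$ for a fixed $\rho_0>0$, so that $\ell=O(\sqrt h)$. Let $r$ be a smooth real correlation function supported in $[-1,1]$. Let $W=W_1+iW_2$, where $W_1,W_2$ are independent centred Gaussian processes with covariance function $r$. Then
$$Z(u)=\lambda\operatorname{Re}\{W(u/\sqrt\ell)e^{iu/h}\}$$
is a stationary Gaussian process with smooth paths.

The restrictions of $W$ to the *patches* $[4j-1,4j+1]$ are i.i.d. On the patch at zero, write $W(x)=r(x)W(0)+\widetilde W(x)$, where $\widetilde W$ is independent of $W(0)$. Fix $x_0\in(0,1/2)$ with $r\ge1/2$ on $[-x_0,x_0]$ and $r(x_0)<1$. For a large constant $M$, the event
$$E=\Big\{\sup_{[-1,1]}(|\widetilde W|+|\widetilde W'|)\le M,\ \ |\widetilde W(x_0)|\ge1\Big\}$$
has positive probability.

We first find a nearly flat stretch. On $E$, the curve $-\widetilde W(x)/r(x)$, $0\le x\le x_0$, stays in the disc of radius $2M$ and joins zero to a point of modulus at least one. For $\delta\le1$, its $\delta$-neighbourhood has area at least $2\delta$, so $W(0)$ falls into it with probability at least $c\delta$. When this happens, $|W(x)|\le\delta$ for some $x\in[0,x_0]$, and $|W'|\le C$ on the whole patch.

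There are at least $c/\sqrt\ell$ patches corresponding to $u\in(0,1/3)$. Take $\delta=C\sqrt\ell$ with $C$ large. With probability at least $1-\alpha_0$, one of these patches supplies a point $u_0$ such that
$$|W(u/\sqrt\ell)|\le C\sqrt\ell\quad\text{and}\quad|W'(u/\sqrt\ell)|\le C\qquad\text{for }|u-u_0|\le\ell .$$
Set $y(u)=Z(u)\chi_0((u-u_0)/\ell)$. Then $|y|\le C\lambda\sqrt\ell$ and $|y'|\le C\lambda\sqrt\ell/h$. By (S.7), $\|y\|_*\le\alpha_0$ for
$$\lambda=\frac{c(Th)^d}{\ell\sqrt T}=ch\beta_0\sqrt\rho .$$
The function $Z-y$ vanishes on an interval of length $\ell$.

We next find many rising intervals. Fix $\theta\in(0,1/5]$. Call the patch at zero *steep* if $E$ holds and $|W(0)|\ge\sqrt{2\theta L}$, and define this for other patches by translation. A patch is steep with probability $\mathbb P(E)h^\theta$. Since $h^\theta/\sqrt\ell\to\infty$, with probability tending to one at least $ch^\theta/\sqrt\ell$ of the patches in $u\in(2/3,1)$ are steep.

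On the middle part $|x|\le x_0$ of a steep patch, in coordinates centred at that patch,
$$\frac h\lambda Z'(u)=r(x)\operatorname{Re}\{iW(0)e^{iu/h}\}+O(1)+O\big(h\ell^{-1/2}|W(0)|\big).$$
Here $h\ell^{-1/2}\to0$. For large $T$, the right-hand side is therefore at least $|W(0)|/5$ whenever the phase of $iW(0)e^{iu/h}$ lies in $[-1,1]$. In each steep patch, this occurs on at least $c\sqrt\ell/h$ intervals of length $2h$, with centres $2\pi h$ apart.

Altogether, there are at least $ch^{\theta-1}$ such intervals, and on each of them
$$(Z-y)'\ge c_3\beta_0\sqrt{\theta\rho L}.$$
The constant $c_3$ does not depend on $\theta$ or $\tau$. Adding a ramp of slope $\sqrt{1-\theta}\,\underline\beta$ on any one of these intervals leaves the flat stretch intact and adds the two slopes. If $\beta$ is at most their sum, all the resulting trends lie in $\mathcal M(\beta)$. Then (R) and Lemma S.4(a) give (S.9). Hence, for large $T$,

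$$\beta^*\ge c_3\beta_0\sqrt{\theta\rho L}+\sqrt{1-\theta}\;\underline\beta . \tag{S.10}$$

*Step 4: conclusion.* If $\rho\ge1$, then (S.10) with $\theta=1/5$ gives $\beta^*\ge c\beta_0\sqrt{\rho L}$. If $\rho<1$, this bound follows from Step 1. Together with Steps 1 and 2, this proves (a).

Finally, suppose that memory is short and $\ell/\sqrt h\not\to\infty$. Then $\rho\ge\rho_0>0$ along a subsequence. Along it, (S.10) and $\tau\downarrow0$ give
$$\liminf\beta^*/\beta^{\rm or}\ge c\sqrt{\theta\rho_0}+\sqrt{1-\theta}.$$
The right-hand side exceeds one for small $\theta$. This proves (b). ∎

## S.3 Proofs of the results from Section 4

### Proof of Proposition 4.1

The filter sums to zero, so $X_t$ is a finite combination of increments and Lemma S.2 applies. Part (a), at a band of maximal mass, gives
$$\sqrt{F^*}\le C\big\{\delta^{-1/2}\max_j|D_j|+\delta^{-1}(|D_0|+|D_{n/2}|)\big\}$$
with probability at least $1-\delta/2$. Combine this with part (b) for $x=\log(2/\delta)$. ∎

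### Proof of Theorem 4.1

Let $X_t=\sum w_j\varepsilon_{t+j}$, $\sigma_k=\operatorname{sd}(X_t)$ and $\sigma_k'=k\operatorname{sd}(X_{t+1}-X_{t-1})$. We have $\sum_kL_k^{-2}\le C$. For each $k$, there are at most $CL_k$ relevant values of $n$, and $|\mathcal S_n|\le T/n$. By Proposition 4.1, with probability at least $1-C/\Lambda$,

$$\widehat\sigma_k\ge\sigma_k\quad\text{and}\quad\widehat\sigma_k'\ge\sigma_k'\qquad\text{for all }k. \tag{S.11}$$

Put $x=\log(1/p_k)$. We claim that for large $\Lambda$,

$$\mathbb P\Big(|X_t|>\sqrt{2x}\,\sigma_k+\Lambda L_k^2T^{1/q}k^{-1/2}(\sigma_k+\sigma_k')\Big)\le3p_k. \tag{S.12}$$

Under (C1), this is the Gaussian tail bound. Under (C2), write $X_t=\sum c_i\eta_{t-i}$. Summing $c_i^2-c_{i-2}^2$ along a parity class gives
$$\|c\|_\infty^2\le2\sigma_k\sigma_k'/k\le(\sigma_k+\sigma_k')^2/k.$$
By interpolation, $\|c\|_q\le k^{1/q-1/2}(\sigma_k+\sigma_k')$.

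With probability at least $1-p_k$, no term $|c_i\eta_{t-i}|$ exceeds $M=(B/p_k)^{1/q}\|c\|_q$. The variables $\min\{c_i\eta_{t-i},M\}$ have nonpositive means, and their second moments sum to at most $\sigma_k^2$. By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), their sum exceeds $\sqrt{2x}\,\sigma_k+Mx/3$ with probability at most $p_k$. The same holds for $-X_t$. Since $q\ge4$,
$$Mx\le C\Lambda^{1/4}(\log\Lambda)\,L_k^2T^{1/q}k^{-1/2}(\sigma_k+\sigma_k'),$$
which proves (S.12).

There are at most $T/(\tau k)$ locations at scale $k$. By (S.11), (S.12) and the union bound, $|X_t|\le\widehat c_k$ holds for all $(t,k)$ with probability at least $1-C/\Lambda\ge1-\alpha$. On this event, $\psi_{t,k}>\widehat c_k$ implies
$$\sum_{j>0}w_j\Big\{m\Big(\frac{t+j}T\Big)-m\Big(\frac{t-j}T\Big)\Big\}>0.$$
As $w_j\ge0$ for $j>0$, one of the differences is positive. The argument for $\Pi^-$ is symmetric. ∎

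### Proof of Theorem 4.2

Let $k$ be the largest scale in the grid with $k+\lceil\tau k\rceil+1\le Th$. Then $k\ge(1-o(1))Th/(1+\tau)^2$ and $L_k\sim L$. Some location $t$ in the grid has $I_{t,k}\subset I$. By Lemma S.3,

$$k^{-d}\psi_{t,k}\ge(\kappa+o(1))(1+\tau)^{-3}\beta/\beta_0-O_p(1). \tag{S.13}$$

Let $n$ be the power of two in $(T\ell/16,T\ell/8]$. Choose $s\in\mathcal S_n$ such that $|m'|\le b$ on $[s-3n,s+3n]/T$. Then $\delta_{k,n}\asymp\ell L^{-3}$ and $\nu\asymp\ell/h$.

Both filters $w$ and $w'$ sum to zero and satisfy $\sum|ju_j|\le Ck^{3/2}$. After division by $k^d$, the trend therefore contributes at most $Cb/\beta_0$ to each filtered value entering $U_{s,n,\delta_{k,n}}$. Put
$$\Delta=\sqrt\rho+\zeta+b/(\ell\beta_0).$$
The triangle inequality for $U$ and Lemma S.3 give
$$k^{-d}\widehat\sigma_k\le(1+\tau)\sqrt v+O_p(L^{7/2}\Delta),\qquad k^{-d}\widehat\sigma_k'\le C+O_p(L^{7/2}\Delta),$$
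where $v=k^{-2d}\sigma_k^2$.

Now $\log(1/p_k)\sim L$, and the condition on $h$ gives $L_k^2T^{1/q}k^{-1/2}=o(\sqrt L)$. Hence
$$k^{-d}\widehat c_k\le(1+\tau)\sqrt{2Lv}+o(\sqrt L)+O_p(L^4\Delta).$$
By assumption, $\beta/\beta_0\ge C_0\sqrt L+L^5\Delta$. Moreover $v\le C$ in general, and $v\to\sigma^2$ under short memory. Comparison with (S.13) shows that $\mathbb P(\psi_{t,k}>\widehat c_k)\to1$ for the stated choices of $C_0$. ∎
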